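\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Shape of the solution sets]{Shape of the solution sets for set optimization problems in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

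{\small\noindent{\bf Abstract.}
We determine which subsets of the plane are solution sets of strictly quasiconvex set optimization problems on compact convex sets. They are exactly the locally connected continua that are uniformly visible from infinity: from each outside point there starts a half-line that moves away from the set at a uniform rate. Every such continuum is the solution set of a set-valued problem with two criteria, although some are not efficient sets of any finite number of strictly quasiconvex functions. For polygonal sets the same condition characterizes the solution sets of strictly convex problems, and we show that this fails for general sets. As an application, a polygonal set is the efficient set of finitely many strongly convex functions if and only if it is connected and each outside point is the apex of an infinite sector of fixed opening that misses it.\par}

\section{Introduction}

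Much is known about the topology of solution sets in optimization with several criteria. Contractibility theorems for convex and quasiconvex vector problems go back to Peleg \cite{Peleg} and Luc \cite{Luc85,Luc}. For set optimization problems, Han, Wang and Huang \cite{HWH} obtained arcwise connectedness under strict natural quasi cone-convexity. Chen and Han \cite{CH} then proved contractibility when the feasible set is compact and starshaped and the objective is strictly quasi cone-convexlike.

These theorems do not say how the solution set lies in the decision space. Starshapedness is a visibility assumption on the feasible set, but the hypotheses of \cite{CH} force no visibility on the solution set: they allow every plane arc, for instance a spiral (Example \ref{spiral}). The reason is that convexlikeness ignores the linear structure of the decision space. Strict convexity and strict quasiconvexity, with which it is compared in \cite{CH}, do not. This leads to our question: \emph{exactly which sets are solution sets under these hypotheses?}

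Earlier geometric results start from given objectives. Ward \cite{Ward} showed that a convex efficient set is enclosed by the efficient sets of small subproblems; see Malivert and Boissard \cite{MB} for quasiconvex objectives. Rodr\'{\i}guez-Ch\'{\i}a and Puerto \cite{RP,PR} described the solution sets of planar location problems with convex and strictly quasiconvex objectives. Hamada et al.\ \cite{Hamada} proved that smooth strongly convex problems satisfying a rank condition have curved simplices as efficient sets. Recently, Auger et al.\ \cite{Auger} computed the efficient sets of constrained convex quadratic problems. We know of no earlier characterization of the sets that can occur.

We give one for two decision variables. A plane set is the solution set of a strictly quasiconvex problem if and only if it is a locally connected continuum that is uniformly visible from infinity (Theorem \ref{main}). Necessity is a uniform version of the familiar fact that the half-line behind a dominated point consists of dominated points. The main work is the converse, where the objective has to be built from the set alone. Set values are essential here (Example \ref{star}). For polygonal sets we obtain finitely many strongly convex objectives (Theorem \ref{poly}). For general sets strict convexity is more restrictive (Example \ref{bumps}), and we do not characterize that case.

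Section 2 contains the definitions and two lemmas on visibility. Necessity is proved in Section 3 and sufficiency in Section 4. Section 5 treats strictly convex problems, and Section 6 draws the consequences for vector optimization.

\section{Preliminaries}

Let $X=\R^n$, with Euclidean norm $|\cdot|$ and closed unit ball $D$. Unless stated otherwise, $n=2$. Let $Y\ne\{0\}$ be a Banach space, $C\subseteq Y$ a closed convex pointed cone, and $e\in\inte C$. For nonempty $A,B\subseteq Y$ put
$$A\le^l B\iff B\subseteq A+C,\qquad A\ll^l B\iff B\subseteq A+\inte C.$$
A set $A$ is \emph{$C$-compact} if each cover of $A$ by sets $U+C$ with $U$ open has a finite subcover. In that case $A+C$ is closed and $A\subseteq -te+C$ for some $t$ (see \cite{Luc}).

A mapping $F:X\to2^Y$ is \emph{$C$-continuous} if, for every $x\in X$ and every open $V\subseteq Y$, the following hold for all $x'$ near $x$: $F(x)\subseteq V$ implies $F(x')\subseteq V+C$, and $F(x)\cap V\neq\emptyset$ implies $F(x')\cap(V-C)\ne\emptyset$. We call $F$ \emph{admissible} if it is $C$-continuous on $X$ and has nonempty $C$-compact values.

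For $\emptyset\ne K\subseteq X$ consider the problem
\begin{center}
(SOP)\qquad $\min F(x)$\quad subject to\quad $x\in K$.
\end{center}
The \emph{$l$-minimal solution set} $E_l(F,K)$ consists of the points $x\in K$ such that $y\in K$ and $F(y)\le^lF(x)$ imply $F(x)\le^lF(y)$. The \emph{weak $l$-minimal solution set} $W_l(F,K)$ is defined in the same way with $\ll^l$.

\begin{definition}
A mapping $F:X\to 2^Y$ is said to be
\begin{itemize}
\item[(i)] \emph{strictly $C$-convex} if, for all $x_1\ne x_2$ and $t\in(0,1)$,
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\inte C;$$
\item[(ii)] \emph{strictly $C$-quasiconvex} if, for all $x_1\ne x_2$ and $t\in(0,1)$,
$$(F(x_1)+C)\cap(F(x_2)+C)\subseteq F(tx_1+(1-t)x_2)+\inte C.$$
\end{itemize}
\end{definition}

\begin{remark}
Condition (ii) follows from (i), and also from strict natural quasi $C$-convexity as defined in \cite{CH}. For a real function $g$ it reads $g(tx_1+(1-t)x_2)<\max\{g(x_1),g(x_2)\}$, and we then call $g$ \emph{strictly quasiconvex}. For $f:X\to\R^m$ and $C=\R^m_+$ it means that every component is strictly quasiconvex.
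\end{remark}

A \emph{continuum} is a nonempty compact connected set, and a \emph{Peano continuum} is a locally connected continuum. We use the following facts from \cite{Kur}. A Peano continuum is a continuous image of $[0,1]$ and is arcwise connected. Each compact subset of a connected open subset $U$ of it lies in a continuum contained in $U$. If two plane continua have disconnected intersection, then their union separates the plane (Janiszewski's theorem).

\begin{definition}\label{vis}
A nonempty compact set $Z\subseteq X$ is \emph{uniformly visible} (from infinity) if there is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that, for every $x\notin Z$, some unit vector $\nu$ satisfies
\begin{equation}\label{horn}
\dist(x+s\nu,Z)\ge\omega(s),\qquad\forall s>0.
\end{equation}
\end{definition}

This is a uniform relative of the weak external visibility of polygons studied by Toussaint and Avis \cite{TA}.

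\begin{definition}
A \emph{ray system} for a compact set $Z\subseteq\R^2$ is a compact set $\cR\subseteq Z\times\partial D$ such that the rays $z+\R_+\nu$, $(z,\nu)\in\cR$, cover $\R^2\setminus Z$, and each of them meets $Z$ only in its \emph{origin} $z$.
\end{definition}

By compactness, a set with a ray system is uniformly visible. Examples are the graph of any continuous function on $[0,1]$ and any starshaped body with a positive continuous radial function. For continua the converse holds.

\begin{lemma}\label{cover}
Let $Z\subseteq\R^2$ be a uniformly visible continuum and put $\omega_1(s)=\frac12\min\{s,\omega(s/2)\}$. Then the pairs $(z,\nu)\in Z\times\partial D$ with $\dist(z+s\nu,Z)\ge\omega_1(s)$ for all $s>0$ form a ray system.
\end{lemma}

\begin{proof}
Only the covering property needs proof. Fix $z_0\in Z$. At a point $y\notin Z$, measure angles from the direction $z_0-y$. Since $Z$ is connected, the angles of the half-lines from $y$ that miss $Z$ form an interval $I(y)\subseteq(0,2\pi)$.

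A direction satisfying \eqref{horn} at $y$ satisfies it with $\omega/2$ at all nearby points, because its half-line has positive distance from $Z$. Average the angles of these directions by a partition of unity. This gives a continuous unit vector field $\nu(y)$ on $\R^2\setminus Z$ such that $\nu(y)$ lies, within $I(y)$, between two directions satisfying \eqref{horn} at $y$ with $\omega/2$. The closed sector between these two directions misses $Z$. A segment of length less than $s/2$ from $y+s\nu(y)$ to $Z$ must therefore meet a side of the sector at distance more than $s/2$ from $y$. Hence
$$\dist(y+s\nu(y),Z)\ge\omega_1(s),\qquad\forall s>0.$$

Let $x\notin Z$ and $0<\delta<\dist(x,Z)$. The boundary of a suitable union of small grid squares is a cycle $\Gamma$ in $\{0<\dist(\cdot,Z)<\delta\}$ with winding number $1$ about $z_0$ and $0$ about $x$. Its image $\Gamma_s$ under $y\mapsto y+s\nu(y)$ misses $Z$ for all $s\geq0$, so it always winds once about $z_0$. For large $s$ it misses $[z_0,x]$, and then it also winds once about $x$. Thus $x=y+s\nu(y)$ for some $y\in\Gamma$ and $s>0$. Let $\delta\to0$ and pass to a convergent subsequence.
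\end{proof}

A \emph{polygonal set} is a nonempty finite union of points, closed segments and closed triangles in $\R^2$. Near each of its points $v$ it coincides with $v+Z_v$, where $Z_v$ is a closed cone made of finitely many half-lines and sectors.

\begin{lemma}\label{sector}
For a connected polygonal set $Z$ the following are equivalent:
\begin{itemize}
\item[(i)] $Z$ is uniformly visible;
\item[(ii)] for some $\alpha\in(0,\pi)$, every $x\notin Z$ is the apex of an infinite sector of opening $\alpha$ that misses $Z$;
\item[(iii)] $Z$ is uniformly visible with a linear function $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking bisectors gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is trivial.

Assume (i). The length of $I(x)$ is positive and lower semicontinuous off $Z$, and it is at least $\pi$ off $\conv Z$. So, if (ii) fails, there are $x_k\to v\in Z$ for which this length tends to $0$. Let $\nu_k$ satisfy \eqref{horn} at $x_k$. We may assume that $\nu_k\to\nu$, and then $v+\R_+\nu$ meets $Z$ only in $v$. Let $U$ be an open disc about $v$ in which $Z$ coincides with $v+Z_v$. There is $\beta>0$ such that, for large $k$, all half-lines from $x_k$ within angle $\beta$ of $\nu_k$ miss $Z\setminus U$.

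The directions of the half-lines from $x_k$ that miss the connected set $Z\cap U$ form an arc containing $\nu_k$. Its length is at least $\min\{\pi,\alpha_0\}$, where $\alpha_0$ is the least opening of a component of $\R^2\setminus Z_v$. So $I(x_k)$ has length at least $\min\{\beta,\pi,\alpha_0\}$, a contradiction.
\end{proof}

\section{Visibility of $l$-minimal and weak $l$-minimal solution sets}

In this section $n$ is arbitrary. For an admissible $F$ we use the scalarization of Hern\'andez and Rodr\'{\i}guez-Mar\'{\i}n \cite{HR} in the form
$$\xi(x,y)=\min\{t\in\R:F(y)+te\subseteq F(x)+C\},\qquad x,y\in X.$$
The minimum exists because the values are $C$-compact. Properties of the following kind are standard (cf.\ \cite{HR,CH}); we include the short proof.

\begin{lemma}\label{xi}
Let $F$ be admissible. Then:
\begin{itemize}
\item[(i)] $\xi(x,z)\le\xi(x,y)+\xi(y,z)$ and $\xi(x,x)=0$;
\item[(ii)] $F(x)\le^lF(y)\iff\xi(x,y)\le0$, and $F(x)\ll^lF(y)\iff\xi(x,y)<0$;
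\item[(iii)] $\xi$ is continuous;
\item[(iv)] $\xi(\cdot,y)$ is strictly quasiconvex if $F$ is strictly $C$-quasiconvex, and it is convex if $F$ is strictly $C$-convex.
\end{itemize}
\end{lemma}

\begin{proof}
The triangle inequality follows by composing inclusions. It gives $\xi(x,x)\ge0$, and clearly $\xi(x,x)\le0$. If $F(x)\ll^lF(y)$, the sets $F(x)+te+\inte C$ with $t>0$ cover $F(y)$, so one of them contains $F(y)$. The rest of (ii) is immediate.

Let $\varepsilon>0$ and let $x'$ be near $x$. Taking $V=F(x)-\varepsilon e+\inte C$ gives $\xi(x,x')\le\varepsilon$. Cover $F(x)$ by finitely many sets $a_i-\varepsilon e+\inte C$ with $a_i\in F(x)$. Taking $V=a_i+\varepsilon e-\inte C$ gives $\xi(x',x)\le2\varepsilon$. Now (iii) follows from (i).

For the first part of (iv), put $t=\max_i\xi(x_i,y)$. Then $F(y)+te\subseteq F(x)+\inte C$ for $x$ strictly between $x_1$ and $x_2$, and so $\xi(x,y)<t$ as in (ii). For the second part, take a convex combination of the inclusions $F(y)+\xi(x_i,y)e\subseteq F(x_i)+C$.
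\end{proof}

\begin{theorem}\label{nec}
Let $K\subseteq X$ be nonempty, compact and convex, and let $F$ be admissible and strictly $C$-quasiconvex. Then $W_l(F,K)=E_l(F,K)$, and this set is a uniformly visible Peano continuum.
\end{theorem}

\begin{proof}
By Lemma \ref{xi}, the set $W=W_l(F,K)$ consists of the points $w\in K$ with $\xi(\cdot,w)\ge0$ on $K$, and it contains $E_l(F,K)$. A strictly quasiconvex function has at most one minimizer on $K$. Hence
\begin{equation}\label{strict}
\xi(x,w)>0,\qquad\forall w\in W,\ \forall x\in K\setminus\{w\},
\end{equation}
which gives $W=E_l(F,K)$.

Following \cite{CH}, for $x\in K$ let $R(x)$ be the minimizer of $\xi(\cdot,x)$ on $K$. By uniqueness and compactness $R$ is continuous, and it fixes $W$ pointwise. The triangle inequality shows that $R(x)\in W$. Since $\xi(R(x),x)\le0$, it also gives
\begin{equation}\label{down}
\xi(R(x),w)\le\xi(x,w),\qquad\forall x\in K,\ \forall w\in W.
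\end{equation}
Being a retract of $K$, the set $W$ is a Peano continuum.

If $x\notin K$, the direction pointing away from the nearest point of $K$ satisfies \eqref{horn} with $\omega(s)=s$. If $x\in K\setminus W$, let $\nu_x$ be the direction of $x-R(x)$. Strict quasiconvexity and \eqref{down} yield
\begin{equation}\label{up}
\xi(x,w)<\xi(x+s\nu_x,w),\qquad\forall s>0,\ \forall w\in W.
\end{equation}
It remains to show that, for each $s_0>0$, the numbers $\dist(x+s\nu_x,W)$ with $x\in K\setminus W$ and $s\ge s_0$ are bounded away from $0$. Otherwise there are $x_k\to x\in K$ and $s_k\ge s_0$ with $x_k+s_k\nu_{x_k}\to w\in W$. Then $|x-w|\ge s_0$, while \eqref{up} gives $\xi(x,w)\le\xi(w,w)=0$. This contradicts \eqref{strict}.
\end{proof}

\begin{remark}\label{traces}
By \eqref{down}, $R$ maps the convex set $K\cap\{\xi(\cdot,w)\le t\}$ onto $W\cap\{\xi(\cdot,w)\le t\}$. So the latter set is connected.
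\end{remark}

\begin{example}\label{spiral}
Let $Z$ be any arc in a closed disc $K$. Extend a homeomorphism $Z\to[0,1]$ to a continuous function $\tau:\R^2\to[0,1]$, and put
$$f(x)=\big(\tau(x)^2+\dist(x,Z),\ (1-\tau(x))^2+\dist(x,Z)\big),\qquad C=\R^2_+.$$
For $x_1\ne x_2$ there are $x_3\in Z$ and $\lambda\in\{0,\frac12,1\}$ with $\lambda f(x_1)+(1-\lambda)f(x_2)-f(x_3)\in\inte C$. Thus $f$ is strictly quasi $C$-convexlike in the sense of \cite{CH}, and its solution set is $Z$. A spiral with two full turns is not uniformly visible, so Theorem \ref{nec} does not hold under the hypotheses of \cite{CH}.
\end{example}

\section{Solution sets of strictly quasiconvex problems}

In this section we prove the converse of Theorem \ref{nec} in the plane. Fix a Peano continuum $Z\subseteq\R^2$ with a ray system $\cR$. The word \emph{ray} refers to $\cR$.

Let $\cB$ be the family of nonempty compact convex sets that contain the origin of every ray meeting them. These will be the sublevel sets of our criteria. The family $\cB$ contains the singletons of $Z$ and all compact convex supersets of $Z$, and it is closed under nonempty intersections. Each member of $\cB$ meets $Z$.

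\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] If a continuum $S$ contains the origin of every ray meeting it, then $\conv S\in\cB$.
\item[(ii)] For $B\in\cB$ and $\eta>0$ there is $B'\in\cB$ with $B\subseteq\inte B'$ and $B'\subseteq B+\eta D$.
\item[(iii)] For $B\in\cB$, the set $Z\cap B$ is a Peano continuum.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that a ray $\rho$ meets $\conv S$ and has its origin outside $\conv S$. Let $L$ be its line; then $L\cap\conv S\subseteq\rho$. The connected set $S$ meets $L$, since otherwise $S$ and $\conv S$ would lie strictly on one side of $L$. So $\rho$ meets $S$ and its origin lies in $S$, a contradiction.

(ii) Let $\Gamma$ be the closure of the union of those components of $Z\cap\inte(B+\eta D)$ that meet $B$. By local connectedness, $\Gamma$ is a neighborhood of $Z\cap B$ in $Z$. Since $\cR$ is compact and $B\in\cB$, there is $\delta\in(0,\eta)$ such that every ray meeting $B+\delta D$ has its origin in $\Gamma$. Apply (i) to $(B+\delta D)\cup\Gamma$.

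(iii) A point $x\notin Z\cup B$ lies on a ray. The part of this ray beyond $x$ misses $Z$. It also misses $B$, since otherwise $B$ would contain the origin and hence $x$. Thus $Z\cup B$ does not separate the plane, and $Z\cap B$ is connected by Janiszewski's theorem. By (ii), each $z\in Z\cap B$ has arbitrarily small neighborhoods $B'\in\cB$. The sets $Z\cap B\cap B'$ are connected by what we have just proved, so $Z\cap B$ is locally connected.
\end{proof}

The next lemma is the key step. It says that a member of $\cB$ can always be shrunk at some extreme point.

\begin{lemma}\label{extreme}
Let $A,B\in\cB$ with $A\subsetneq B$. Then $B$ has an extreme point $a\notin A$ such that every compact set $N\subseteq B\setminus\{a\}$ lies in a member of $\cB$ that omits $a$.
\end{lemma}

\begin{proof}
Put $G=Z\cap B$ and $Q=\ext B\setminus A$. The set $Q$ is nonempty.

\emph{Step 1. There is $a\in Q$ such that no ray with origin $a$ meets $B\setminus\{a\}$.}
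Suppose not. Then $Q\subseteq G$. For each $a\in Q$ choose a ray with origin $a$ that meets $B\setminus\{a\}$, and let $L_a$ be its line. Since $a$ is extreme, $L_a\cap B$ is contained in the ray. Therefore
$$L_a\cap G=\{a\},\qquad L_a\cap A=\emptyset .$$
The line $L_a$ does not support $B$: otherwise the other end of the segment $L_a\cap B$ would be extreme, and so would belong to $A\cup G$. Let $H_a$ be the closed half-plane bounded by $L_a$ that misses $A$, and put $Q_a=H_a\cap\ext B\subseteq Q$. This set contains $a$ and at least one other point. It is compact, because $\ext B$ is closed in the plane.

The continuum $G$ is the union of the closed sets $G\cap H_a$ and $G_a=\{a\}\cup(G\setminus H_a)$, which meet only in $a$. So $G_a$ is connected, and it meets $A$. If $a'\in Q_a\setminus\{a\}$, then $G_a$ misses $L_{a'}$ and hence $H_{a'}$. It follows that
\begin{equation}\label{nest}
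Q_{a'}\subseteq Q_a\setminus\{a\},\qquad\forall a'\in Q_a\setminus\{a\}.
\end{equation}
A chain of sets $Q_a$ has a common point $a^*$, and $Q_{a^*}$ is a lower bound of the chain by \eqref{nest}. Zorn's lemma gives a minimal $Q_a$, which contradicts \eqref{nest}.

\emph{Step 2. For this point $a$, the set $G\setminus\{a\}$ is connected.}
Otherwise $a\in G$, and we can take $p_1,p_2$ in different components of $G\setminus\{a\}$. The segment $\sigma=[p_1,p_2]$ lies in $B\setminus\{a\}$. Follow an arc in $G$ from $a$ to $p_i$ up to its first point $q_i$ on $\sigma$, and call this subarc $\alpha_i$. Then $\alpha_1\cup\alpha_2\cup[q_1,q_2]$ is a Jordan curve. By the Schoenflies theorem it bounds a closed topological disc $\Delta\subseteq B$.

The point $a$ has arbitrarily small neighborhoods $V$ in $\Delta$ such that $V\setminus\{a\}$ is connected and meets both arcs. No such $V$ is contained in $Z$. Hence there are $x_k\in\Delta\setminus Z$ with $x_k\to a$. Beyond $x_k$, a ray through $x_k$ misses $Z$, so it leaves $\Delta$ through $\sigma$. A limit of these rays passes through $a$ and meets $\sigma$. Since $a\in Z$, its origin is $a$. This contradicts Step 1.

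\emph{Step 3.} As $B\setminus\{a\}$ is convex, we may replace $N$ by $\conv(N\cup A)$. The origins of the rays meeting $N$, together with $Z\cap N$, form a compact subset of $G$, which omits $a$ by Step 1. By Step 2 and Lemma \ref{basic}(iii), this subset lies in a continuum $\Gamma\subseteq G\setminus\{a\}$. The set $\conv(N\cup\Gamma)$ omits $a$ and belongs to $\cB$ by Lemma \ref{basic}(i).
\end{proof}

For a compact convex set $B$, let $M_\varepsilon(B)$ be the set of midpoints of the segments of length $\varepsilon$ in $B$. This set is compact, and $M_\varepsilon$ commutes with decreasing intersections. Iterating midpoints in order to gain convexity is an idea from renorming theory (cf.\ \cite{Enflo}).

\begin{lemma}\label{chain}
Let $A,B_0\in\cB$ with $A\subseteq B_0$, and assume that $\partial B_0$ contains no segment longer than $\varepsilon$. Let $B_{j+1}$ be the smallest member of $\cB$ containing $A\cup M_\varepsilon(B_j)$. Then the sets $B_j$ decrease to $A$, no $\partial B_j$ contains a segment longer than $\varepsilon$, and $M_{2\varepsilon}(B_j)\subseteq\inte B_{j+1}$.
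\end{lemma}

\begin{proof}
Clearly $B_{j+1}\subseteq B_j$. Assume that $\partial B_j$ contains no segment longer than $\varepsilon$. A segment in $B_j$ longer than $\varepsilon$ then has its relative interior in $\inte B_j$. So its midpoint is interior to $M_\varepsilon(B_j)$, and hence to $B_{j+1}$. This proves the last two assertions by induction.

Suppose that $B=\bigcap_jB_j$ differs from $A$, and take $a$ from Lemma \ref{extreme}. The compact set $A\cup M_\varepsilon(B)$ omits $a$. By Lemmas \ref{extreme} and \ref{basic}(ii), it lies in the interior of some $B'\in\cB$ with $a\notin B'$. For large $j$ we get $M_\varepsilon(B_j)\subseteq B'$, and so $B_{j+1}\subseteq B'$. This contradicts $a\in B$.
\end{proof}

\begin{proposition}\label{sweep}
For $z_0\in Z$ and $r>0$ there is a bounded, continuous, strictly quasiconvex function $g:\R^2\to\R$ that increases strictly along every ray and satisfies
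$$g(z_0)<\inf\{g(x):|x-z_0|\ge r\}.$$
Moreover, $\{g\le g(x)\}\in\cB$ for every $x\in\R^2$.
\end{proposition}

\begin{proof}
Choose $\varrho>0$ with $Z\subseteq\varrho D$, and put $D_0=(\varrho+1)D$. Let $\cG$ be the set of continuous functions on $D_0$ whose nonempty sublevel sets belong to $\cB$. Equivalently, $g$ is quasiconvex and $g(z)\le g(x)$ whenever $x\in D_0$ lies on a ray with origin $z$. Thus $\cG$ is complete in the uniform metric. It is closed under finite maxima and increasing affine transformations.

Let $B\in\cB$, $B\subseteq D_0$ and $\eta>0$. Lemma \ref{basic}(ii) provides sets $B^t\in\cB$, indexed by the dyadic $t\in[0,1]$, with $B^0=B$, $B^1\subseteq B+\eta D$ and $B^t\subseteq\inte B^{t'}$ for $t<t'$. As in Urysohn's lemma, $u(x)=\inf(\{t:x\in B^t\}\cup\{1\})$ defines a function with
\begin{equation}\label{ury}
u\in\cG,\qquad 0\le u\le1,\qquad u=0\ \text{on }B,\qquad u=1\ \text{off }B+\eta D.
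\end{equation}

Let $\cG_\varepsilon$ consist of the $g\in\cG$ such that $g(\frac{x+y}2)<\max\{g(x),g(y)\}$ whenever $|x-y|=2\varepsilon$. By compactness it is open in $\cG$. We claim that it is dense.

Let $g\in\cG$ and $\delta>0$. We may assume that $\min g=0$. Let $A_0$ consist of one point of $Z$ where $g=0$, let $A_i=\{g\le i\delta\}$ for $i\ge1$, and choose $m\geq1$ with $A_m=D_0$. Starting from $D_0$, run finitely many steps of Lemma \ref{chain} with $A=A_{m-1}$, then continue with $A=A_{m-2}$, and so on. We obtain sets $D_0=B_0\supseteq\dots\supseteq B_J$ in $\cB$ and indices $0=j_m<\dots<j_0=J$ such that
$$M_{2\varepsilon}(B_j)\subseteq\inte B_{j+1},\qquad A_i\subseteq B_{j_i}\subseteq\{g<(i+1)\delta\},\qquad\diam B_J<\varepsilon .$$
For small $\eta>0$, the sets $B_j'=D_0\cap(B_j+\eta D)$ satisfy
$$M_{2\varepsilon}(B'_j)\subseteq B_{j+1},\qquad B'_{j_i}\subseteq\{g<(i+1)\delta\},\qquad\diam B'_J<2\varepsilon .$$
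Let $u_j$ be given by \eqref{ury} for $B_j$. Choose $c_1>\dots>c_J>0$ with $i\delta<c_j<(i+1)\delta$ for $j_{i+1}<j\le j_i$, and put
$$\tilde g=\max_{1\le j\le J}c_ju_j\in\cG .$$

If $u_j(x)>0$ and $j_{i+1}<j\le j_i$, then $x\notin A_i$, so $g(x)\ge i\delta$. Hence $\tilde g\le g+\delta$. If $g(x)\ge(i+1)\delta$ with $0\le i<m$, then $\tilde g(x)\ge c_{j_i}>i\delta$. Hence $\tilde g\ge g-2\delta$.

Now let $|x-y|=2\varepsilon$, and let $j\geq1$ be the first index with $\{x,y\}\not\subseteq B'_j$. Then $\max\{\tilde g(x),\tilde g(y)\}\ge c_j$. The midpoint of $[x,y]$ lies in $M_{2\varepsilon}(B'_{j-1})\subseteq B_j$, where $\tilde g<c_j$. So $\tilde g\in\cG_\varepsilon$, and the claim follows.

By Baire's theorem, $\bigcap_k\cG_{1/k}$ is dense in $\cG$. Its members are strictly quasiconvex, because an interior point of a segment is the midpoint of a subsegment of some length $2/k$. Choose a member $g_0$ at distance less than $1/3$ from the function \eqref{ury} for $B=\{z_0\}$ and $\eta=r/2$.

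Put $g_1(x)=3(|x|-\varrho)-1$. Then $g_1<g_0$ on $Z$, and $g_1\ge2>\max g_0$ off $\inte D_0$. Define $g=\arctan\max\{g_0,g_1\}$ on $D_0$ and $g=\arctan g_1$ elsewhere. This function is bounded, continuous and strictly quasiconvex, it satisfies the stated inequality, and the sets $\{g\le g(x)\}$ are compact. On each ray it is smallest at the origin. So these sets belong to $\cB$, and strict quasiconvexity makes $g$ strictly increasing along the ray.
\end{proof}

\begin{theorem}\label{main}
For a set $Z\subseteq\R^2$ the following are equivalent:
\begin{itemize}
\item[(i)] $Z=W_l(F,K)$ for some $Y$ and $C$, some admissible strictly $C$-quasiconvex $F:\R^2\to2^Y$ and some nonempty compact convex $K$;
\item[(ii)] $Z$ is a uniformly visible Peano continuum;
\item[(iii)] $Z$ is nonempty and compact, and for $Y=\R^2$, $C=\R^2_+$ there is an admissible strictly $C$-quasiconvex $F$, whose values are arcs, such that $W_l(F,K)=E_l(F,K)=Z$ for every $K\supseteq Z$.
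\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{nec}. Assume (ii). Take a ray system from Lemma \ref{cover} and a continuous surjection $\gamma:[0,1]\to Z$.

Fix $k\ge1$. For $\tau\in[0,1]$, Proposition \ref{sweep} gives, after subtracting a constant, a function $g_\tau$ that is negative at $\gamma(\tau)$ and positive wherever $|x-\gamma(\tau)|\ge1/k$. Choose $\delta_\tau>0$ such that $g_\tau(\gamma(t))<0$ for $|t-\tau|<2\delta_\tau$. Finitely many of the intervals $I_j=[\tau_j-\delta_{\tau_j},\tau_j+\delta_{\tau_j}]$ cover $[0,1]$. With $M>\max_j(\sup g_{\tau_j})/\delta_{\tau_j}$, put
$$h_k(x,t)=\max_j\big\{g_{\tau_j}(x)-M\dist(t,I_j)\big\},\qquad (x,t)\in\R^2\times[0,1].$$
This function is bounded, continuous and Lipschitz in $t$. As a function of $x$ it is strictly quasiconvex and increases along the rays. Moreover,
$$h_k(\gamma(t),t)\le0,\qquad h_k(x,t)>0\quad\text{if }|x-\gamma(t)|\ge2/k .$$
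Multiplying by a positive constant, we may assume that $|h_k|\le1/k$ and that $h_k$ is $1$-Lipschitz in $t$.

Let $h=\sup_kh_k$. Then $h$ is nonnegative, continuous and $1$-Lipschitz in $t$, and
\begin{equation}\label{zero}
h(x,t)=0\iff x=\gamma(t).
\end{equation}
The supremum is attained wherever $h>0$. Together with \eqref{zero}, this shows that $h(\cdot,t)$ is strictly quasiconvex. It is nondecreasing along every ray, and hence strictly increasing. Define
$$F(x)=\big\{\big(h(x,t)+t,\ h(x,t)-t\big):t\in[0,1]\big\}.$$
These arcs depend continuously on $x$ in the Hausdorff metric, so $F$ is admissible.

Let $\bar\tau$ be the point of $[0,1]$ nearest to $\tau\in\R$. The point $(p+\tau,p-\tau)$ belongs to $F(x)+C$ if and only if
$$p\ge\min_t\{h(x,t)+|\tau-t|\}=h(x,\bar\tau)+|\tau-\bar\tau| ,$$
and it belongs to $F(x)+\inte C$ if and only if this inequality is strict. Hence $F$ is strictly $C$-quasiconvex. Also, $F(x)\le^lF(y)$ means $h(x,\cdot)\le h(y,\cdot)$, and $F(x)\ll^lF(y)$ means $h(x,\cdot)<h(y,\cdot)$.

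By \eqref{zero}, $F(x)\le^lF(\gamma(t))$ forces $x=\gamma(t)$. So $Z$ lies in both solution sets. If $x\notin Z$ and $z$ is the origin of a ray through $x$, then $h(z,\cdot)<h(x,\cdot)$. So $x$ lies in neither.
\end{proof}

\begin{remark}
The characterization is specific to the plane. A spiral with two full turns in a plane $\Pi\subseteq\R^3$ is contractible and uniformly visible in $\R^3$. Suppose that it equals $W_l(F,K)$ for a problem as in Theorem \ref{nec}. Since $F(R(x))\ll^lF(x)$ for every $x\in K\setminus W_l(F,K)$, it also equals $W_l(F,K\cap\Pi)$. This contradicts Theorem \ref{nec} applied in $\Pi$.
\end{remark}

\section{Solution sets of strictly convex problems}

In this section we pass from quasiconvex to convex criteria. Let $Z$ be a connected, uniformly visible polygonal set with more than one point, and put
$$\cR_\kappa=\{(z,\nu)\in Z\times\partial D:\dist(z+s\nu,Z)\ge\kappa s,\ \forall s>0\}.$$
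By Lemmas \ref{cover} and \ref{sector}, we can fix $\kappa\in(0,1)$ such that $\cR_\kappa$ is a ray system. Then $\cR_{\kappa/4}$ is one too. We write $\varphi'(z;\nu)$ for the directional derivative of a convex function $\varphi$.

For $v\in\partial Z$, choose $r>0$ such that $Z$ and $v+Z_v$ coincide in $v+3rD$. Let $U_v$ be the open disc of radius $\kappa r/4$ about $v$, and put
\begin{align*}
V_v&=\{\nu:(v,\nu)\in\cR_{\kappa/2}\},\\
P_v&=\{(z,\nu)\in Z_v\times V_v:\dist(z+s\nu,Z_v)\ge\kappa s/2,\ \forall s>0\}.
\end{align*}
Note that $V_v\cap Z_v=\emptyset$. The set $P_v$ is closed and invariant under positive scaling of $z$. Its first components lie in $\partial Z_v$, which is a finite union of half-lines. We have
\begin{equation}\label{blow}
(z,\nu)\in\cR_\kappa,\ z\in U_v\quad\Longrightarrow\quad(z-v,\nu)\in P_v .
\end{equation}
To check this, take $v=0$. The distances to $Z$ and to $Z_v$ agree on $\frac32rD$. Hence $\dist(r\nu,Z_v)\ge\frac34\kappa r$, and by homogeneity $\dist(s\nu,Z_v)\ge\frac34\kappa s$ for all $s$. Both required inequalities now follow, for $s\le r$ from the agreement of the distances, and for $s\ge r$ from $|z|\le\kappa s/4$.

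\begin{lemma}\label{local}
Let $v\in\partial Z$ and $a\in Z_v\setminus\{0\}$. Let $T\neq\R^2$ be a closed convex cone with $T\cap V_v=\emptyset$, and assume that
$$\text{\rm(a)}\ \ T=\R_+a\qquad\text{or}\qquad\text{\rm(b)}\ \ a\in\inte T.$$
Then there are a sublinear function $\psi:\R^2\to\R$ and $c>0$ with $\psi'(z;\nu)\ge c$ on $P_v$. In case {\rm(a)}, $\psi$ is nonnegative and vanishes on $T$. In case {\rm(b)}, $\psi<0$ on $\inte T$.
\end{lemma}

\begin{proof}
The set $P=\{(z,\nu)\in P_v:\dist(z,T)=1\}$ is compact. For $(z,\nu)\in P$, the half-line $z+\R_+\nu$ misses $T$. Indeed, since $z,\nu\notin T$, its line would otherwise meet $T$ in a nonempty bounded set contained in the open half-line. Such a set is the apex of $T$ or a chord crossing $T$, so it meets $\R_+a\subseteq Z_v$. This is impossible.

By compactness there is $c_1>0$ with $\dist(z+s\nu,T)\ge c_1(1+s)$ for $(z,\nu)\in P$ and $s\ge0$. Hence we can choose $\theta,\delta\in(0,1)$ such that, for all $(z,\nu)\in P$ and $\mu=\nu-\theta z$, the open half-line $\{z+s\mu:s>0\}$ misses both $Z_v$ and $T+\delta D$. It therefore misses the starshaped set
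$$S=(T+\delta D)\cup\{y\in Z_v:\dist(y,T)<1\}.$$
Let $p$ be the Minkowski functional of $\conv S$. Then $\dist(\cdot,T)\le p\le\dist(\cdot,T)/\delta$, and $p(z)=1$ for $(z,\nu)\in P$.

Suppose that $p'(z;\mu)<0$ for such a pair. Then $p(z+s\mu)<1$ for small $s>0$. So the line $z+\R\mu$ meets $\conv S$, and hence the connected set $S$. The convex function $s\mapsto\dist(z+s\mu,T)$ equals $1$ at $0$ and is less than $1$ for small $s>0$, so it is at least $1$ for $s\le0$. Thus the line meets $S$ at some $s>0$, a contradiction. Consequently $p'(z;\nu)=p'(z;\mu)+\theta p(z)\ge\theta$. By homogeneity, for $(z,\nu)\in P_v$ we obtain
\begin{equation}\label{pder}
p'(z;\nu)\ge\theta\ \text{ if }z\notin T,\qquad p'(z;\nu)\ge0\ \text{ if }z\in T.
\end{equation}

In case (a) we have $p\ge\dist(\cdot,Z_v)$, so $p'(z;\nu)\ge\kappa/2$ when $z\in T$. Take $\psi=p$.

In case (b), put $q(y)=\min\{t:y+ta\in T\}$. This function is sublinear, negative on $\inte T$ and positive off $T$. It is linear on each closed half-plane bounded by $\R a$, and $q(y+ta)=q(y)-t$. We claim that $q'(z;\nu)>0$ for $(z,\nu)\in P_v$ with $z\in T$.

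If $z\in\R_+a$, then $q'(z;\nu)=q(\nu)>0$. Otherwise $z$ is interior to one of the two half-planes, on which $q$ equals a linear function $\ell$. Suppose that $\ell(\nu)\le0$. If $\nu$ lies in this half-plane, then $\nu\in T$. If not, then $z+\R_+\nu$ crosses $\R a$ at a point where $q\le0$, that is, at a point of $\R_+a\subseteq Z_v$. Both are impossible, which proves the claim.

Up to scaling there are only finitely many $z$, and for each of them $\nu$ ranges over a compact set. So the derivatives in the claim have a positive lower bound. By \eqref{pder}, $\psi=q+Mp$ has the required properties for large $M$.
\end{proof}

We now add up these local functions, in an order prescribed by the quasiconvex function of Proposition \ref{sweep}.

\begin{lemma}\label{block}
Let $z_0\in Z$ and let $O$ be a neighborhood of $z_0$. There is a convex Lipschitz function $b:\R^2\to[0,\infty)$, vanishing near $z_0$, such that for all $(z,\nu)\in\cR_\kappa$ we have $b'(z;\nu)\ge0$, and $b'(z;\nu)\ge1$ if $z\notin O$.
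\end{lemma}

\begin{proof}
Apply Proposition \ref{sweep} to the larger system $\cR_{\kappa/4}$. We obtain $g$ and $t_0>g(z_0)$ with $\{g<t_0\}\subseteq O$.

Let $v\in\partial Z$ with $g(v)\ge t_0$. Put $B=\{g\le g(v)\}$, and let $T$ be the closed cone generated by $B-v$. By strict quasiconvexity, $v\in\partial B$ and $B\setminus\{v\}\subseteq v+\inte T$. By Lemma \ref{basic}(iii), $Z\cap B$ is a continuum containing $v$ and $z_0\ne v$. Hence $Z_v$ meets $\inte T$.

Moreover, $T\cap V_v=\emptyset$. Otherwise some unit vector $\nu'\in\inte T$ would lie within $\kappa/4$ of $V_v$. Then $(v,\nu')\in\cR_{\kappa/4}$ and $v+s\nu'\in B$ for small $s>0$, although $g$ increases strictly along this ray.

Take $\psi$ and $c=c_v$ from Lemma \ref{local}(b). Choose $\eta>0$ such that $\psi(x-v)<-\eta$ on the compact set $(B\setminus U_v)\cup\{z_0\}$, and put
$$\varphi_v(x)=\max\{\psi(x-v)+\eta,\,0\}.$$
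This function vanishes near $z_0$ and near $B\setminus U_v$. By \eqref{blow}, $\varphi'_v(z;\nu)\ge0$ for all $(z,\nu)\in\cR_\kappa$ with $z$ in a neighborhood of $B$. So there are $t_v>g(v)$ and an open neighborhood $O_v\subseteq\{g<t_v\}$ of $v$ such that, on $\cR_\kappa$,
\begin{equation}\label{phider}
\varphi'_v(z;\nu)\ge0\ \text{ if }g(z)<t_v,\qquad\varphi'_v(z;\nu)\ge c_v\ \text{ if }z\in O_v.
\end{equation}

Cover $\partial Z\cap\{g\ge t_0\}$ by $O_{v_1},\dots,O_{v_J}$, numbered so that $t_{v_1}\le\dots\le t_{v_J}$. Let $L_j$ be a Lipschitz constant of $\varphi_{v_j}$. Choose $M_j>0$ successively with $M_jc_{v_j}\ge1+\sum_{i<j}M_iL_i$, and put $b=\sum_jM_j\varphi_{v_j}$.

Let $(z,\nu)\in\cR_\kappa$, so that $z\in\partial Z$. If $g(z)<t_0$, all terms have nonnegative derivative by \eqref{phider}. Otherwise $z\in O_{v_j}$ for some $j$. The terms with $i>j$ then have nonnegative derivative, and the choice of $M_j$ gives $b'(z;\nu)\ge1$.
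\end{proof}

Recall that $f$ is \emph{strongly convex} if $f-\varepsilon|\cdot|^2$ is convex for some $\varepsilon>0$.

\begin{theorem}\label{poly}
Let $Z$ be a connected, uniformly visible polygonal set. Then there are strongly convex functions $f_1,\dots,f_m:\R^2\to\R$ such that the strictly $\R^m_+$-convex mapping $F(x)=\{(f_1(x),\dots,f_m(x))\}$ satisfies $W_l(F,K)=E_l(F,K)=Z$ for every $K\supseteq Z$.
\end{theorem}

\begin{proof}
The case of a single point is trivial. Let $v\in\partial Z$ and let $a$ be a unit vector in $\partial Z_v$. Take $\psi$ and $c$ from Lemma \ref{local}(a), and $b$ from Lemma \ref{block} with $z_0=v$ and $O=U_v$. Choose $\rho>0$ such that the segment $\sigma=[v,v+\rho a]$ lies in $Z$ and $b=0$ on $\sigma$. Put
$$f^i(x)=\psi(x-v)+Mb(x)+\varepsilon|x-v-i\rho a|^2,\qquad i=0,1,$$
where $0<2\varepsilon\diam Z<c$ and $M$ exceeds the sum of $c$ and the Lipschitz constant of $\psi$.

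Both functions are strongly convex and have positive derivative at every $(z,\nu)\in\cR_\kappa$. This follows from \eqref{blow} if $z\in U_v$, and from the choice of $M$ otherwise. The function $\psi(\cdot-v)+Mb$ is nonnegative and vanishes on $\sigma$. Hence, for $\lambda\in[0,1]$, the unique minimizer of $(1-\lambda)f^0+\lambda f^1$ is $v+\lambda\rho a$.

For fixed $v$, the finitely many segments $\sigma$ cover a neighborhood of $v$ in $\partial Z$. So finitely many such segments cover $\partial Z$. Let $f_1,\dots,f_m$ be the associated functions. Every point of $\partial Z$ is the unique minimizer of a convex combination of them, and hence is a solution. Every $x\notin Z$ is worse in all criteria than the origin of a ray through $x$. So both solution sets lie in $Z$ and do not depend on $K\supseteq Z$.

Take for $K$ a disc. By Theorem \ref{nec}, the two solution sets are equal to a uniformly visible set $W$, and $\partial Z\subseteq W\subseteq Z$. Every half-line starting in $Z$ meets $\partial Z$, and hence $W$. Therefore $W=Z$.
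\end{proof}

The next example shows that polygonality cannot be dropped, even for a rectifiable arc with a linear function $\omega$.

\begin{example}\label{bumps}
Let $a_k=2^{-k}$ and $r_k=a_k^2/100$ for $k\ge1$. In the segment $[-1,1]\times\{0\}$, replace each part $[a_k-r_k,a_k+r_k]\times\{0\}$ by the broken line through
$$(a_k-r_k,0),\quad(a_k-2r_k,r_k),\quad(a_k+2r_k,r_k),\quad(a_k+r_k,0).$$
The resulting arc $Z$ has the sector property of Lemma \ref{sector}(ii). This is clear below the axis. From a point of one of the trapezoids, its open base is seen under an angle of at least $\frac\pi4-\arctan\frac13$. From any other point outside $Z$, the rising half-lines with absolute slope in $(\frac12,1)$ miss $Z$, provided that they point away from the nearest $a_k$ (to the left if the abscissa is nonpositive). So Theorem \ref{main} applies to $Z$.

Suppose that $Z=W_l(F,K)$, with $F$ admissible and strictly $C$-convex and $K$ compact and convex. Put $w=(-1,0)$. The function $g=\xi(\cdot,w)$ is convex on $\R^2$, and by Remark \ref{traces} it is nondecreasing along $Z$. By \eqref{strict}, $g(0)>g(w)$, so $\lambda=g'(0;(1,0))>0$. Monotonicity along $Z$ gives
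$$g(a_k+2r_k,r_k)-g(a_k-2r_k,r_k)\le g(a_k+r_k,0)-g(a_k-r_k,0).$$
Hence $4p_k\le2q_k$, where $p_k$ and $q_k$ are the first coordinates of subgradients of $g$ at $(a_k-2r_k,r_k)$ and $(a_k+r_k,0)$.

Both sequences of points tend to $0$ in the direction $(1,0)$. Subgradients $\zeta\in\partial g(y)$ are bounded near $0$ and satisfy $g(y)-g(0)\le\langle\zeta,y\rangle\le g(2y)-g(y)$. So $p_k\to\lambda$ and $q_k\to\lambda$. This gives $4\lambda\le2\lambda$, a contradiction.
\end{example}

\section{An application to vector optimization problems}

For $f:\R^2\to\R^m$ and $C=\R^m_+$, the sets $E_l(f,K)$ and $W_l(f,K)$ are the usual efficient and weakly efficient sets. We denote them by $E(f,K)$ and $W(f,K)$. A \emph{free end} of a set is a point that has a relative neighborhood which is a segment ending at that point.

\begin{theorem}\label{vector}
Let $K\subseteq\R^2$ be nonempty, compact and convex.
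\begin{itemize}
\item[(i)] If $f_1,\dots,f_m$ are continuous and strictly quasiconvex on $\R^2$, then $E(f,K)=W(f,K)$ is a uniformly visible Peano continuum with at most $m$ free ends.
\item[(ii)] A polygonal set $Z\subseteq K$ equals $E(f,K)$ for some $m$ and some $f$ as in {\rm(i)} if and only if $Z$ is connected and, for some $\alpha>0$, every point outside $Z$ is the apex of an infinite sector of opening $\alpha$ that misses $Z$. In that case the components of $f$ can be chosen strongly convex.
\end{itemize}
\end{theorem}

\begin{proof}
In view of Lemma \ref{sector} and Theorems \ref{nec} and \ref{poly}, only the bound on the number of free ends remains. Put $W=W(f,K)$. The retraction $R$ satisfies $f_i(R(x))\le f_i(x)$, so the sets $W\cap\{f_i\le t\}$ are connected. Let $w_i\in W$ be the minimizer of $f_i$ on $K$, and suppose that a free end $p$ differs from all $w_i$. Take $q\ne p$ on the segment ending at $p$, so close to $p$ that it separates $p$ from all $w_i$ in $W$. Then $f_i(q)\le f_i(p)$ for all $i$, which contradicts \eqref{strict}.
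\end{proof}

\begin{example}\label{star}
Let $Z$ be the union of the segments from $0$ to $k^{-1}(\cos2^{-k},\sin2^{-k})$, $k\ge1$. This starshaped Peano continuum is uniformly visible with $\omega(s)=s\sin(2^{-2-2/s})$. At a point outside $Z$ with polar angle in $[2^{-k-1},2^{-k}]$, use the direction of the bisector of that sector, and note that only the segments with index at most $2/s$ reach distance $s/2$ from $0$. At all other points, use an outward normal of the sector of angles $[0,\frac12]$.

By Theorem \ref{main}, $Z$ is the solution set of a strictly quasiconvex set optimization problem with two criteria. It has infinitely many free ends, so by Theorem \ref{vector} it is not the efficient set of any finite number of continuous strictly quasiconvex functions.
\end{example}

\end{document}
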